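# A short proof of the formulas for moments of the characteristic polynomial in the three ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a weight with finite moments, Mehta and Normand expressed the non-negative integer moments of the characteristic polynomial in the orthogonal, unitary and symplectic ensembles in two ways. One is a determinant or pfaffian whose size is set by the matrix. The other is a determinant or a sum of determinants whose size is set by the order of the moment, this order being even in the symplectic case. We obtain all these formulas from one change of basis and a sorting of the integration variables, without assuming any integration formula or confluent Vandermonde evaluation. Their two identities for the gaussian weight follow.

## 1. Introduction

Let $A$ be an $n\times n$ random matrix, real symmetric ($\beta=1$), complex hermitian ($\beta=2$) or quaternion self-dual ($\beta=4$). Suppose that its eigenvalues have a density proportional to $|\Delta_n|^\beta\prod_j w_\beta(y_j)$, where

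$$\Delta_n=\prod_{1\le j<k\le n}(y_k-y_j),\qquad w_2=w_4=w,\qquad w_1=\sqrt w. \tag{1.1}$$

The weight $w$ is non-negative, is not almost everywhere zero, and has finite absolute moments of all orders. By the Cauchy–Schwarz inequality the same is true of $\sqrt w$. The $m$-th moment of $\det(xI-A)=\prod_j(x-y_j)$ is $I_\beta(n,m;x)/I_\beta(n,0;x)$, with

$$I_\beta(n,m;x)=\int_{\mathbb R^n}|\Delta_n|^\beta\prod_{j=1}^n (x-y_j)^m\,w_\beta(y_j)\,dy_j. \tag{1.2}$$

Mehta and Normand [1] evaluated these integrals. The purpose of this note is to give a simpler proof of their result.

For any complex function $\rho$ with finite absolute moments, put

$$\langle f,h\rangle_2^\rho=\int fh\,\rho\,dy,\qquad \langle f,h\rangle_4^\rho=\int (fh'-f'h)\,\rho\,dy, \tag{1.3}$$

$$\langle f,h\rangle_1^\rho=\iint_{y<z}\big[f(y)h(z)-f(z)h(y)\big]\rho(y)\rho(z)\,dy\,dz. \tag{1.4}$$

The superscript is omitted when $\rho=w_\beta$. Let $C_j$, $Q_j$ and $R_j$ be monic polynomials of degree $j$, orthogonal or skew-orthogonal for $\beta=2$, $4$ and $1$ respectively. This means that within each family the only non-zero products, up to the order of the factors, are

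$$\langle C_j,C_j\rangle_2=c_j,\qquad \langle Q_{2s},Q_{2s+1}\rangle_4=q_s,\qquad \langle R_{2s},R_{2s+1}\rangle_1=r_s. \tag{1.5}$$

Any such families will do. Throughout, $n,m\ge0$ are integers and $x$ is complex. Empty products, determinants and pfaffians equal $1$.

The expressions of size depending on $n$ rest on the formulas of Heine [2] and de Bruijn [3]. The expression of size $m$ for $\beta=2$ is due to Brézin and Hikami [4], and Krattenthaler [5] gives four proofs of it. Eynard [6] found the integrals for the skew-orthogonal polynomials themselves. The general derivation in [1] integrates separately for each ensemble and each expression. It quotes confluent Vandermonde determinants and de Bruijn's theorem, and it uses integration over alternate variables. Borodin and Strahov [7] later obtained pfaffians for products and ratios of characteristic polynomials by way of discrete ensembles. Moments then require a limit of coinciding points; see [8] for such limits.

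Our tools are known. Luque and Thibon [9] derived de Bruijn's formulas from exterior algebra and Chen's shuffle rule for ordered integrals. Sinclair [10] and Wolff and Wells [11] represent a particle by a Wronskian form, starting from the confluent Vandermonde determinant. These works are the closest to section 2.2, which is a direct version of the shuffle argument. Equation (2.1.4) is a version of the classical duality between complementary minors. It is related to Christoffel's formula [2], and the same duality was recently applied to Hankel determinants in [12].

The simplification comes from stating (2.1.4) for an *arbitrary* alternating form, in which generality it is almost immediate. Applied before integration, it produces $\Delta_n$ and $\Delta_n^4$. Applied after integration, it turns the first expression of the moment into the second, in all three ensembles, with no further integral to compute.

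## 2. Evaluation of $I_\beta(n,m;x)$

Write $b_m=\big(\prod_{l=0}^{m-1}l!\big)^{-1}$. The result of [1] has two parts.

**(i) Size depending on $n$.** Let $P_j$ and $\pi_j$ be any monic polynomials of degree $j$, whose coefficients may depend on $x$. Put $\rho(y)=(x-y)^mw_\beta(y)$ and $\alpha_j=\int P_j\rho\,dy$. Then

$$I_2(n,m;x)=n!\,\det\big[\langle \pi_j,P_k\rangle_2^\rho\big]_{j,k=0,\dots,n-1}, \tag{2.1}$$

$$I_4(n,m;x)=n!\,\operatorname{pf}\big[\langle P_j,P_k\rangle_4^\rho\big]_{j,k=0,\dots,2n-1}, \tag{2.2}$$

$$I_1(n,m;x)=\begin{cases} n!\,\operatorname{pf}\big[\langle P_j,P_k\rangle_1^\rho\big]_{j,k=0,\dots,n-1}, & n\text{ even},\\[6pt] n!\,\operatorname{pf}\begin{bmatrix}\langle P_j,P_k\rangle_1^\rho&\alpha_j\\-\alpha_k&0\end{bmatrix}_{j,k=0,\dots,n-1}, & n\text{ odd}.\end{cases} \tag{2.3}$$

**(ii) Size depending on $m$.** With $g_j=\int R_j\sqrt w\,dy$,

$$I_2(n,m;x)=n!\,b_m\,c_0\cdots c_{n-1}\det\big[C_{n+k}^{(l)}(x)\big]_{k,l=0,\dots,m-1}, \tag{2.4}$$

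$$I_4(n,2m;x)=n!\,b_m\sum q_{s_1}\cdots q_{s_n}\det\big[Q_{j_k}^{(l-1)}(x)\big]_{k,l=1,\dots,m}, \tag{2.5}$$

$$I_1(2n,m;x)=(2n)!\,b_m\sum r_{s_1}\cdots r_{s_n}\det\big[R_{j_k}^{(l-1)}(x)\big]_{k,l=1,\dots,m}, \tag{2.6}$$

$$I_1(2n+1,m;x)=(2n+1)!\,b_m\sum r_{s_1}\cdots r_{s_n}\det\big[g_{j_k},\,R_{j_k}^{(l-1)}(x)\big]_{\substack{k=1,\dots,m+1\\ l=1,\dots,m}}. \tag{2.7}$$

Each sum runs over the ways of removing $n$ pairs $\{2s_a,2s_a+1\}$, with $s_1<\dots<s_n$, from $\{0,\dots,2n+m-1\}$, or from $\{0,\dots,2n+m\}$ in (2.7). The remaining indices are $j_1<j_2<\cdots$.

### 2.1 A change of basis

An *$N$-form* is an alternating multilinear function of $N$ polynomials in $y$. The exterior product of an $N$-form $F$ and an $M$-form $G$ is

$$(FG)(p_1,\dots,p_{N+M})=\sum_{|S|=N}\varepsilon(S)\,F(p_S)\,G(p_{S^c}). \tag{2.1.1}$$

Here both sublists keep their order, and $\varepsilon(S)$ is the sign of the permutation bringing $S$ to the front. The product is associative, and $FG=(-1)^{NM}GF$. For $1$-forms $\lambda_j$ and a $2$-form $\omega$, the definitions of the determinant and the pfaffian read

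$$(\lambda_1\cdots\lambda_n)(p_1,\dots,p_n)=\det[\lambda_j(p_k)],\qquad \frac{\omega^n}{n!}(p_1,\dots,p_{2n})=\operatorname{pf}[\omega(p_j,p_k)]. \tag{2.1.2}$$

Set $[F]=F(P_0,\dots,P_{N-1})$. This number is the same for every monic sequence $P_j$, because two such sequences are related by a triangular matrix with unit diagonal.

Define the Wronskian $m$-form at $x$ by

$$W_m(x)(p_1,\dots,p_m)=b_m\det\big[p_k^{(l-1)}(x)\big]_{k,l=1,\dots,m}. \tag{2.1.3}$$

Then **for every $N$-form $F$,**

$$[F\,W_m(x)]=F\big((x-y)^mP_0,\dots,(x-y)^mP_{N-1}\big). \tag{2.1.4}$$

To prove this, compute $[W_m(x)F]$ on the monic sequence

$$1,\ y-x,\ \dots,\ (y-x)^{m-1},\quad (y-x)^mP_0,\ \dots,\ (y-x)^mP_{N-1}.$$

The form $W_m(x)$ equals $1$ on the first $m$ members, and it vanishes if any argument is a multiple of $(y-x)^m$. So only one term of (2.1.1) survives, namely $F\big((y-x)^mP_0,\dots,(y-x)^mP_{N-1}\big)$. Multiplication by $(-1)^{mN}$ gives (2.1.4).

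We shall also use the following consequence of Leibniz's rule, valid for any smooth $f$:

$$W_m(x)(fp_1,\dots,fp_m)=f(x)^m\,W_m(x)(p_1,\dots,p_m). \tag{2.1.5}$$

### 2.2 The form attached to an ensemble

Let $d=1$ for $\beta=1,2$ and $d=2$ for $\beta=4$. Put $N=dn$ and $E_n=W_d(y_1)\cdots W_d(y_n)$. By (2.1.5), multiplying every argument of $E_n$ by $f$ multiplies its value by $\prod_jf(y_j)^d$. Hence (2.1.4), with $F=E_{n-1}$, $m=d$ and $x=y_n$, gives by induction

$$[E_n]=[E_{n-1}]\prod_{j<n}(y_n-y_j)^{d^2}=\Delta_n^{d^2}. \tag{2.2.1}$$

For any $\rho$ with finite absolute moments, define the $N$-form

$$\Omega_{\beta,n}=\int_{y_1<\dots<y_n}\Delta_n^{\beta-d^2}\,E_n\prod_{j=1}^n\rho(y_j)\,dy_j. \tag{2.2.2}$$

The exponent $\beta-d^2$ is $1$ for $\beta=2$ and $0$ otherwise. On any list of arguments the integral converges absolutely, so Fubini's theorem applies throughout. Since $\Delta_n>0$ on the domain, (2.2.1) shows that for every polynomial $f$

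$$n!\,\Omega_{\beta,n}(fP_0,\dots,fP_{N-1})=\int_{\mathbb R^n}|\Delta_n|^\beta\prod_{j=1}^nf(y_j)^d\rho(y_j)\,dy_j. \tag{2.2.3}$$

Now put $\lambda_j(p)=\int\pi_jp\,\rho\,dy$ and $\omega_\beta=\langle\cdot,\cdot\rangle_\beta^\rho$. We claim that

$$\Omega_{2,n}=\lambda_0\cdots\lambda_{n-1},\qquad \Omega_{4,n}=\frac{\omega_4^n}{n!},\qquad \Omega_{1,2n}=\frac{\omega_1^n}{n!},\qquad \Omega_{1,2n+1}=\frac{\omega_1^n}{n!}\lambda_0. \tag{2.2.4}$$

In each case we multiply integrals and sort their variables.

**The case $\beta=2$.** The product $\lambda_0\cdots\lambda_{n-1}$ is the integral over $\mathbb R^n$ of $E_n\prod_j\pi_{j-1}(y_j)\rho(y_j)$. Here $E_n$ is antisymmetric in the $y_j$. Sorting therefore replaces $\prod_j\pi_{j-1}(y_j)$ by $\det[\pi_{j-1}(y_k)]=[E_n]=\Delta_n$, which gives $\Omega_{2,n}$.

**The case $\beta=4$.** We have $\omega_4=\Omega_{4,1}$. The $2$-forms $W_2(y_j)$ commute, so each of the $n!$ orderings in $\omega_4^n$ contributes $\Omega_{4,n}$.

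**The case $\beta=1$.** We have $\omega_1=\Omega_{1,2}$. For $n\ge2$, the product $\omega_1\Omega_{1,n-2}$ is thus an integral over an increasing pair and an increasing list of $n-2$ variables. Merge them into one increasing list. If the pair lands in positions $j<k$, putting the factors in order costs the sign $(-1)^{k-j-1}$. For fixed $j$, the sum $1-1+1-\cdots$ over $k$ is $1$ if $n-j$ is odd and $0$ otherwise. Therefore

$$\omega_1\,\Omega_{1,n-2}=\lfloor n/2\rfloor\,\Omega_{1,n}. \tag{2.2.5}$$

As $\Omega_{1,0}=1$ and $\Omega_{1,1}=\lambda_0$, this settles both parities and proves (2.2.4).

### 2.3 Expressions of size depending on $n$

Take $f=1$ and $\rho=(x-y)^mw_\beta$ in (2.2.3). Then $I_\beta(n,m;x)=n!\,[\Omega_{\beta,n}]$. By (2.2.4) and (2.1.2), this is (2.1)–(2.3). For $\beta=1$ and odd $n$, the product with $\lambda_0$, written out by (2.1.1), is the expansion of the bordered pfaffian along its last column. This proves (i). The variants in section 2.1.4 of [1] correspond to the choices $P_j(y-x)$ and $\pi_j(y-x)$.

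For $m=0$ these determinants and pfaffians are positive by (1.2). The Gram–Schmidt process therefore does produce the families (1.5).

### 2.4 Expressions of size depending on $m$

Take instead $f=(x-y)^m$ and $\rho=w_\beta$ in (2.2.3). Applying (2.1.4) to $F=\Omega_{\beta,n}$ gives

$$I_\beta(n,dm;x)=n!\,[\Omega_{\beta,n}W_m(x)]. \tag{2.4.1}$$

We may evaluate the bracket on any monic sequence, and we choose the orthogonal or skew-orthogonal one.

**The case $\beta=2$.** With $\pi_j=C_j$ we have $\lambda_j(C_k)=c_j\delta_{jk}$. Only $S=\{0,\dots,n-1\}$ contributes to (2.1.1), and the result is (2.4).

**The cases $\beta=4$ and $\beta=1$.** The matrix $[\omega_4(Q_j,Q_k)]_{j,k\in S}$ has a zero row unless $S$ is a union of pairs $\{2s,2s+1\}$. For such an $S$ its pfaffian is the product of the corresponding $q_s$. Moreover $\varepsilon(S)=1$, since the indices move to the front two at a time. So for any $M$-form $G$,

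$$\Big[\frac{\omega_4^n}{n!}\,G\Big]=\sum q_{s_1}\cdots q_{s_n}\,G(Q_{j_1},\dots,Q_{j_M}), \tag{2.4.2}$$

the pairs being removed from $\{0,\dots,2n+M-1\}$. The same holds with $\omega_1,R,r$ in place of $\omega_4,Q,q$. Taking $G=W_m(x)$ gives (2.5) and (2.6), and taking $G=\lambda_0W_m(x)$ gives (2.7). This proves (ii). $\square$

## 3. The gaussian weight

Let $w(y)=e^{-y^2}$. As in [1], the two identities come from comparing (i) with (ii).

We use the standard properties [2] of the monic Hermite polynomials:

$$C_k(y)=e^{y^2}\Big(-\frac12\frac d{dy}\Big)^ke^{-y^2},\qquad \sum_{k\ge0}C_k(y)\frac{t^k}{k!}=e^{yt-t^2/4},\qquad c_k=2^{-k}k!\sqrt\pi. \tag{3.1}$$

In particular $C_k'=kC_{k-1}$ and $yC_k=C_{k+1}+\frac k2C_{k-1}$. For $\beta=4$ one may take

$$Q_{2s}=\sum_{j=0}^s\frac{s!}{j!}\,C_{2j},\qquad Q_{2s+1}=C_{2s+1},\qquad q_s=(2s+1)c_{2s}. \tag{3.2}$$

Indeed, polynomials of equal parity have zero skew product, and integration by parts gives

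$$\langle f,C_k\rangle_4=\langle f,\,kC_{k-1}-2C_{k+1}\rangle_2.$$

Thus $\langle Q_{2s},Q_{2t+1}\rangle_4$ is $0$ for $t>s$ and $q_s$ for $t=s$. For $t<s$ it is $\frac{s!}{t!}\big[(2t+1)c_{2t}-\frac{2}{t+1}c_{2t+2}\big]=0$.

Comparing $\int e^{t(y-x)}e^{-y^2}dy=\sqrt\pi\,e^{-xt+t^2/4}$ with (3.1) yields

$$\int(y-x)^ke^{-y^2}dy=\sqrt\pi\,i^kC_k(ix). \tag{3.3}$$

Choose $P_j=\pi_j=(y-x)^j$ in (2.1) and (2.2). The matrix entries become respectively

$$\sqrt\pi\,(-i)^m\,i^{j+k}C_{m+j+k}(ix)\qquad\text{and}\qquad \sqrt\pi\,(-i)^m\,i^{j+k-1}(k-j)\,C_{m+j+k-1}(ix),$$

where $C_{-1}=0$. Extracting the powers of $i$ from rows and columns, we get

$$I_2(n,m;x)=(-i)^{mn}n!\,\pi^{n/2}(-1)^{n(n-1)/2}\det\big[C_{m+j+k}(ix)\big]_{j,k=0,\dots,n-1}, \tag{3.4}$$

$$I_4(n,m;x)=(-i)^{mn}n!\,\pi^{n/2}\operatorname{pf}\big[(k-j)C_{m+j+k-1}(ix)\big]_{j,k=0,\dots,2n-1}. \tag{3.5}$$

Put $Z_n=n!\,c_0\cdots c_{n-1}=n!\,\pi^{n/2}2^{-n(n-1)/2}/b_n$ and

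$$T_{n,m}(x)=b_m(-2)^{m(m-1)/2}\det\big[C_{n+j+k}(x)\big]_{j,k=0,\dots,m-1}. \tag{3.6}$$

By (3.1), the $l$-th derivative of $e^{-y^2}C_k$ is $(-2)^le^{-y^2}C_{k+l}$. So (2.1.5) with $f=e^{-y^2}$ turns (2.4) into $I_2(n,m;x)=Z_nT_{n,m}(x)$. On the other hand, (3.4) says that $I_2(n,m;x)=(-i)^{mn}Z_nT_{m,n}(ix)$. This gives the first identity, in two equivalent forms:

$$T_{n,m}(x)=(-i)^{mn}\,T_{m,n}(ix),\qquad \frac{I_2(n,m;x)}{Z_n}=(-i)^{mn}\,\frac{I_2(m,n;ix)}{Z_m}. \tag{3.7}$$

These are equations (3.16) and (3.15) of [1], where they are also credited to Forrester and Witte. In the arXiv text of (3.16) the two products of factorials should be interchanged. For example, at $n=3$, $m=0$ the ratio of determinants is $-4$, whereas the printed constant is $-16$.

Comparing (2.5) with (3.5), taken at order $2m$, gives the second identity:

$$(-1)^{mn}\pi^{n/2}\operatorname{pf}\big[(k-j)C_{2m+j+k-1}(ix)\big]_{j,k=0,\dots,2n-1}=b_m\sum q_{s_1}\cdots q_{s_n}\det\big[Q_{j_k}^{(l-1)}(x)\big]_{k,l=1,\dots,m}. \tag{3.8}$$

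Here $Q_j$ and $q_s$ are given by (3.2), and the sum is as in (2.5).

## 4. Conclusion

For $\beta=1$ and $2$, and for even moments when $\beta=4$, the two expressions of Mehta and Normand are the single number (2.4.1) computed in two bases. A basis adapted to the point $x$ gives the expression of size depending on $n$. The orthogonal or skew-orthogonal basis gives the expression of size depending on $m$. For odd moments with $\beta=4$ we obtain, as in [1], the first expression only.

Equation (2.1.4) takes the place of all the confluent Vandermonde evaluations. The sign count (2.2.5) takes the place of both de Bruijn's theorem and the integration over alternate variables, for even and odd $n$ together.

The gaussian duality for general $\beta$, stated in [1] as a conjecture, is not treated here. It is now a theorem; see [13].
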